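# A Sharp Threshold for Total Asynchrony of the Distributed Network Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The network Newton method minimizes a penalized consensus objective using the first $K+1$ terms of a series for the inverse Hessian. Mansoori and Wei run it asynchronously with $K=1$, and prove convergence when information is current and the agents' Poisson clocks have equal or known rates. We ask how many terms can be kept if the method is to converge whatever the timing. For the Hessian splitting with parameter $\theta\ge0$, the exact condition is $(\theta/(1+\theta))^K\ge 1/2$. When it holds, the method converges globally under arbitrary activation orders and unbounded delays, at a linear rate per epoch, with stepsizes independent of the timing. When it fails, two agents without delays can diverge for any stepsize. Moreover, on one fixed problem with unequal Poisson rates, no stepsize gives global linear convergence in expectation. The standard splitting has $\theta=1$, so the algorithm of Mansoori and Wei lies exactly on the boundary.

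## I. Introduction

Agents that solve an optimization problem over a network seldom work at the same speed, and their messages may be late or lost. The strongest standard guarantee in this setting is convergence under *total asynchrony* [1], where one assumes only that no agent stops and that old information is eventually replaced. Such a guarantee is delicate for Newton-type methods. The Newton direction is a descent direction, but its individual coordinates need not be, so small steps taken at unequal speeds can go uphill.

For penalized consensus, Wu, Liu, Magnússon and Johansson [2] prove convergence of first-order methods under total asynchrony. The second-order results that we know assume more. The quasi-Newton method in [3] needs bounded asynchrony, and the analysis of Newton-Raphson consensus in [4] is local. In numerical analysis, asynchronous two-stage methods converge for any number of inner iterations on suitable *linear* systems [5], and local theorems are available for nonlinear systems [6].

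The closest work is that of Mansoori and Wei [7], who give an asynchronous form of the network Newton method [8] with $K=1$. Their analysis allows unbounded gaps between activations, but uses independent uniform activations and current information. The extension [9] treats unequal activation probabilities by dividing each stepsize by the corresponding probability. In [7], the series is cut at $K=1$ to limit coordination. We ask whether the place of the cut also decides convergence. For the splittings of Bajović et al. [10], indexed by $\theta\ge 0$, we show that the method is totally asynchronous if and only if

$$\Big(\frac{\theta}{1+\theta}\Big)^K\ge\frac12. \tag{1}$$

Theorem IV.11 is the precise statement. In particular, the algorithm of [7] converges under every totally asynchronous schedule, for every stepsize allowed there and without the rescaling in [9]. With one more term it can fail for all small stepsizes. Quadratic costs are safe for every $K$, so linearization does not reveal the threshold.

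Section II states the problem and Section III the algorithm. Section IV proves both sides of the threshold. Section V gives an explicit example for the standard splitting, and Section VI concludes.

**Basic Notation and Notions:** Primes denote derivatives, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the all-ones vector, and $0^0=1$. The diagonal matrix $\Phi_i$ has a one in position $i$ and zeros elsewhere.

## II. Problem Formulation

As in [7], $n\ge2$ agents on a connected undirected graph hold scalar variables and solve

$$\min_{x\in\mathbb R^n}\ F(x)=\frac12x^\top(I-W)x+\alpha\sum_{i=1}^nf_i(x_i), \tag{2}$$

where $\alpha>0$. The matrix $W$ is symmetric and nonnegative, with $W\mathbf 1=\mathbf 1$. For $j\ne i$, we have $W_{ij}>0$ exactly when $j$ is in the neighbor set $\mathcal N_i$. We use the assumptions of [7].

**Assumption 1 (Bounded Hessian).** Each $f_i$ is $C^2$, with $0<m\le f_i''\le M$.

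**Assumption 2 (Lipschitz Hessian).** Each $f_i''$ is $L$-Lipschitz, where $L>0$.

**Assumption 3 (Bounded Consensus Matrix Weight).** $0<\delta\le W_{ii}\le\Delta<1$.

Our convergence results do not need Assumption 2. Our counterexamples satisfy all three assumptions.

Let $x^*$ be the minimizer, and put

$$w_i=1-W_{ii},\qquad P_{ij}=W_{ij}/w_i\quad(j\in\mathcal N_i),\qquad \phi_i=\alpha f_i'/w_i .$$

Sums involving $P_{ij}$ run over $j\in\mathcal N_i$, so $\sum_jP_{ij}=1$. We fix bounds $0<\mu_i\le\phi_i'\le\nu_i$. One may always take $\mu_i=\alpha m/w_i$ and $\nu_i=\alpha M/w_i$.

## III. Asynchronous Network Newton Method

### A. Background on Approximation of Newton Direction

Let $W_d$ be the diagonal part of $W$. Following [10], write $\nabla^2F(x)=D-B$ with

$$D=\alpha\operatorname{diag}\big(f_i''(x_i)\big)+(1+\theta)(I-W_d),\qquad B=\theta(I-W_d)+W-W_d .$$

The value $\theta=0$ gives the Jacobi splitting, and $\theta=1$ gives the splitting of [7]–[9]. For an integer $K\geq 0$, the direction of order $K$ is

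$$d^{(K)}=-\sum_{k=0}^K(D^{-1}B)^kD^{-1}\nabla F(x). \tag{3}$$

As in [8], it is computed by the local recursion $Dd^{(k)}=Bd^{(k-1)}-\nabla F(x)$, starting from $d^{(-1)}=0$.

### B. Asynchronous Network Newton

**Algorithm 1** (agent $i$).

1. Choose $x_i(0)$ and initialize the recursion by $K+1$ exchanges with the neighbors.
2. Keep one received message $(x_j,d_j^{(0)},\dots,d_j^{(K-1)})$ from each neighbor $j$.
3. Before stepping or sending, recompute $d_i^{(0)},\dots,d_i^{(K)}$ from the current $x_i$ and the stored messages.
4. When active, add $\varepsilon_id_i^{(K)}$ to $x_i$.
5. Send $(x_i,d_i^{(0)},\dots,d_i^{(K-1)})$ at arbitrary times.

Formally, let $s_{ij}(t)\in\{0,\dots,t\}$ be the time at which the message from $j$ held by $i$ at time $t$ was formed. All entries of a message carry the same time. Put $a_i(t)=\phi_i'(x_i(t))$. After dividing row $i$ of the recursion by $w_i$, the algorithm reads

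$$g_i(t)=x_i(t)+\phi_i(x_i(t))-\sum_jP_{ij}x_j(s_{ij}(t)), \tag{4}$$

$$(1+\theta+a_i(t))\,d_i^{(k)}(t)=\theta d_i^{(k-1)}(t)+\sum_jP_{ij}d_j^{(k-1)}(s_{ij}(t))-g_i(t),\qquad 0\le k\le K. \tag{5}$$

Agents active at time $t$ set $x_i(t+1)=x_i(t)+\varepsilon_id_i^{(K)}(t)$, and the others keep their values. We write $\varepsilon$ for a stepsize common to all agents.

A schedule is *totally asynchronous* if every agent is active infinitely often and every $s_{ij}(t)\to\infty$. It is *delay-free* if $s_{ij}(t)=t$, in which case the direction is (3). By *Poisson activation* we mean the delay-free schedule with one active agent per iteration, drawn independently with probabilities $p_i>0$. The iteration analyzed in [7] is the case $K=\theta=1$, $p_i=1/n$.

## IV. Convergence Analysis

Section IV-A finds a quantity that the recursion controls. Section IV-B proves convergence under (1), and Section IV-C proves that (1) is necessary.

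### A. Preliminaries

Define $c_{-1}=0$ and

$$c_k(a)=\sum_{l=0}^k\frac{\theta^l}{(1+\theta+a)^{l+1}},\qquad a\ge0 .$$

This is nonincreasing in $a$, nondecreasing in $k$, and at most $1/(1+a)$. Since $c_{K-1}(0)=1-(\theta/(1+\theta))^K$, condition (1) says that $c_{K-1}(0)\le1/2$.

We measure progress by $V(t)=\max_i|z_i(t)|$, where

$$e_i=x_i-x_i^*,\qquad z_i=e_i+\phi_i(x_i)-\phi_i(x_i^*).$$

By the mean value theorem,

$$e_i(t)=\gamma_i(t)z_i(t)\quad\text{with}\quad\frac1{1+\nu_i}\le\gamma_i(t)\le\frac1{1+\mu_i}. \tag{6}$$

Hence $V^2$, $\|x-x^*\|^2$ and $F(x)-F(x^*)$ agree up to constant factors. We also use the *predicted errors* $v_i^{(k)}=e_i+d_i^{(k)}$, for $k\ge-1$.

**Lemma IV.1.** *For $0\le k\le K$,*

$$d_i^{(k)}(t)=-c_k(a_i(t))\,\big(z_i(t)-\zeta_i^{(k)}(t)\big),$$

*where $\zeta_i^{(k)}(t)$ is a convex combination of the numbers $v_j^{(l)}(s_{ij}(t))$ with $j\in\mathcal N_i$ and $-1\le l<k$.*

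*Proof.* Since $\nabla F(x^*)=0$, (4) gives $g_i(t)=z_i(t)-\sum_jP_{ij}e_j(s_{ij}(t))$. Substituting this in (5) and unrolling in $k$ yields

$$d_i^{(k)}(t)=-\sum_{l=0}^k\frac{\theta^l}{(1+\theta+a_i(t))^{l+1}}\Big(z_i(t)-\sum_jP_{ij}v_j^{(k-1-l)}(s_{ij}(t))\Big).\qquad\blacksquare$$

Put $\bar c_i=c_{K-1}(\mu_i)<1$ and

$$\gamma=\max_i\max\Big\{\frac1{1+\mu_i},\ \frac{\bar c_i-1/(1+\nu_i)}{1-\bar c_i}\Big\}. \tag{7}$$

Then $\gamma<1$ exactly when $2\bar c_i<1+1/(1+\nu_i)$ for all $i$. In particular, **condition (1) implies $\gamma<1$ on every problem.** For arbitrary $K$ and $\theta$, we also have $\gamma<1$ on quadratic costs, by taking $\mu_i=\nu_i$.

To track the age of information, let $\psi(t)=\min_{t'\ge t}\min_{i,j}s_{ij}(t')$. This function is nondecreasing and satisfies $0\le\psi(t)\le t$. Under total asynchrony it tends to infinity. We write $\psi^k$ for its $k$-fold iterate.

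**Lemma IV.2.** *Suppose that $\gamma<1$, and that $|z_j(s)|\le R$ for all $j$ and all $s\in[\psi^{k+1}(t),t]$. Then, for every $i$,*

- *$|\zeta_i^{(k)}(t)|\le\gamma R$ if $0\le k\le K$;*
- *$|v_i^{(k)}(t)|\le\gamma R$ if $-1\le k\le K-1$.*

*Proof.* We use induction on $k$, for all $t$ at once. The case $k=-1$ follows from (6).

Let $k\ge0$. For $s=s_{ij}(t)$ and $l<k$, the interval $[\psi^{l+1}(s),s]$ lies in $[\psi^{k+1}(t),t]$. The induction hypothesis gives $|v_j^{(l)}(s)|\le\gamma R$, and Lemma IV.1 gives the first claim.

For $k\le K-1$, put $c=c_k(a_i(t))\le\bar c_i$. By (6) and Lemma IV.1,

$$v_i^{(k)}(t)=(\gamma_i(t)-c)z_i(t)+c\,\zeta_i^{(k)}(t),\qquad\text{so}\qquad |v_i^{(k)}(t)|\le\big(|\gamma_i(t)-c|+c\gamma\big)R .$$

If $c\le\gamma_i(t)$, the factor multiplying $R$ equals $\gamma_i(t)-c(1-\gamma)\le\gamma$. Otherwise it is at most $\bar c_i(1+\gamma)-1/(1+\nu_i)$, which is at most $\gamma$ by (7). $\blacksquare$

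### B. Convergence under Total Asynchrony

We now apply the classical nested-box argument [1] in the variables $z$, counting epochs as in [2]. Let $t_0=0$. Let $t_{r+1}$ be the first time such that every agent has been active at some $t<t_{r+1}$ with $\psi^{K+1}(t)\ge t_r$. Under total asynchrony, all $t_r$ are finite.

**Theorem IV.3.** *Suppose that (1) holds, or more generally that $\gamma<1$. Let*

$$0<\varepsilon_i<\frac{2}{(1+\gamma)(1+\nu_i)\,c_K(\mu_i)}, \tag{8}$$

*and define*

$$\rho=\max_i\max\big\{1-(1-\gamma)\varepsilon_i(1+\mu_i)c_K(\nu_i),\ \ (1+\gamma)\varepsilon_i(1+\nu_i)c_K(\mu_i)-1\big\}<1 .$$

*Then, for every initial point and every totally asynchronous schedule,*

$$\max_i|x_i(t)-x_i^*|\le V(t)\le\rho^{\,r}V(0)\qquad\text{for all }t\ge t_r .$$

*Proof.* Let agent $i$ be active at time $t$. By the mean value theorem and Lemma IV.1, there is $\tilde a\in[\mu_i,\nu_i]$ such that

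$$z_i(t+1)=(1-\omega)z_i(t)+\omega\,\zeta_i^{(K)}(t),\qquad \omega=\varepsilon_i(1+\tilde a)\,c_K(a_i(t)).$$

Here $\varepsilon_i(1+\mu_i)c_K(\nu_i)\le\omega\le\varepsilon_i(1+\nu_i)c_K(\mu_i)$, so $|1-\omega|+\gamma\omega\le\rho$. By Lemma IV.2,

$$V\le R\ \text{ on }[\psi^{K+1}(t),t]\quad\Longrightarrow\quad|z_i(t+1)|\le\rho R. \tag{9}$$

Induction on $t$ now gives $V(t)\le V(0)$ for all $t$.

Suppose that $V\le R$ from time $t_r$ on. Before $t_{r+1}$, each agent updates at some time $t$ with $\psi^{K+1}(t)\ge t_r$. Since $\psi$ is nondecreasing, (9) applies to that update and to all later ones. Hence $V\le\rho R$ from time $t_{r+1}$ on. $\blacksquare$

If delays are at most $\tau$ and each agent is active in every window of $T$ iterations, then $t_{r+1}-t_r\le(K+1)\tau+T$. The rate is then linear in $t$, although (8) involves neither $\tau$ nor $T$.

**Corollary IV.4.** *Suppose that $\gamma<1$ and (8) holds. Under Poisson activation with any probabilities $p_i>0$,*

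$$\mathbb E\,V(t)^2\le\Big(\frac{1+\rho^2}{2}\Big)^{\lfloor t/\ell\rfloor}V(0)^2,\qquad \ell=\Big\lceil\frac{\ln(2n)}{\min_ip_i}\Big\rceil .$$

*Proof.* Without delays, the theorem can be restarted at any time. Thus $V$ never increases, and it contracts by $\rho$ over any block in which all agents are active. Independently of the past, a block of length $\ell$ misses some agent with probability at most $ne^{-\ell\min_i p_i}\le1/2$. $\blacksquare$

The stepsize range in [7] is $0<\varepsilon\le2(\lambda/\Lambda)^2$, where, with $w=1-\delta$,

$$\lambda=\frac1{2w+\alpha M},\qquad\Lambda=\frac{1+2w/(2w+\alpha m)}{2(1-\Delta)+\alpha m}.$$

**Corollary IV.5.** *For $K=\theta=1$, Theorem IV.3 applies to every $0<\varepsilon\le2(\lambda/\Lambda)^2$. It also applies to the local stepsizes $0<\varepsilon_i\le 4w_i/(3w_i+3\alpha M)$, and hence to the unit step if $\alpha M\le(1-\Delta)/3$.*

*Proof.* Take $\mu_i=\alpha m/w_i$ and $\nu_i=\alpha M/w_i$. The local rule satisfies (8) because $c_1\le3/4$ and $\gamma<1$.

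Since $\bar c_i=1/(2+\mu_i)$, (7) gives $\gamma\le w/(w+\alpha m)$. Also,

$$(1+\nu_i)c_1(\mu_i)=(w_i+\alpha M)\,\frac{1+w_i/(2w_i+\alpha m)}{2w_i+\alpha m}<(w+\alpha M)\Lambda .$$

The upper bound in (8) therefore exceeds

$$\frac{2(w+\alpha m)}{(2w+\alpha m)(w+\alpha M)\Lambda}\ \ge\ \frac{2(w+\alpha m)}{(2w+\alpha m)^2(w+\alpha M)\Lambda^2}\ \ge\ 2\Big(\frac\lambda\Lambda\Big)^2 .$$

The first inequality uses $\Lambda(2w+\alpha m)\ge1$. The second uses that $(w+u)/(2w+u)^2$ decreases for $u\ge0$. $\blacksquare$

### C. Instability beyond the Threshold

In the constructions below, (1) fails, so $K\ge1$ and $c_{K-1}(0)>1/2$. We take two agents, $W=\frac12\mathbf 1\mathbf 1^\top$, $\alpha=\frac12$, and no delays. Then $\phi_i=f_i'$. We will have $\phi_i(0)=0$, so that $x^*=0$. Fix $a\in(0,1)$ small enough that $c=c_{K-1}(a)$ satisfies

$$2c>1+a+\frac a{1+a}. \tag{10}$$

Agent 1 will have small average curvature, but large curvature at the points it visits. Agent 2 will have the reverse. As in resisting-oracle arguments [11], we choose the iterates first and fit the costs afterwards. Three lemmas prepare the construction.

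**Lemma IV.6.** *Let $b\in[a,\bar a]$. Let $S\subset\mathbb R$ be such that distinct points of $S\cup\{0\}$ are at least $2r>0$ apart, and prescribe $a_s\in[a,\bar a]$ for $s\in S$. There is a smooth function $\phi$ with*

$$\phi(0)=0,\qquad\phi(s)=bs,\quad\phi'(s)=a_s\quad(s\in S),\qquad a/2\le\phi'\le2\bar a,\qquad|\phi''|\le C_0/r,$$

*where $C_0$ depends only on $a$ and $\bar a$. Moreover, $\phi(u)=bu$ at distance at least $r$ from $S$.*

*Proof.* Choose a smooth odd function $\beta$ supported in $(-1,1)$, with $\beta'(0)=1$ and $-a/(2\bar a)\le\beta'\le1$. For example, let $\beta'$ be a narrow central bump together with two shallow negative bumps that cancel its integral. Put

$$\phi(u)=bu+\sum_{s\in S}(a_s-b)\,r\,\beta\big((u-s)/r\big).$$

The summands have disjoint supports, and the claims follow by differentiation. $\blacksquare$

**Lemma IV.7.** *Suppose that at a point $x$,*

$$\phi_1(x_1)=ax_1,\qquad\phi_1'(x_1)=1/h-1-\theta,\qquad\phi_2(x_2)=x_2/a,\qquad\phi_2'(x_2)=a. \tag{11}$$

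*Then $d^{(K)}=-\operatorname{diag}(h,1)\,C(h)\,x$, where $C(h)$ is a matrix polynomial in $h$. With $\hat c=c_K(a)$,*

$$C(0)=\begin{pmatrix}1+a-c&c(1+1/a)-1\\-\hat c&\hat c(1+1/a)\end{pmatrix}.$$

*Proof.* We have $g_1=(1+a)x_1-x_2$ and $g_2=(1+1/a)x_2-x_1$. By (5),

$$d_1^{(k)}=h\big(\theta d_1^{(k-1)}+d_2^{(k-1)}-g_1\big).$$

So every $d^{(k)}$ is linear in $x$ and polynomial in $h$, and $d_1^{(k)}$ is divisible by $h$. At $h=0$, the recursion of agent 2 gives $d_2^{(k)}=-c_k(a)g_2$. Therefore $d_1^{(K)}/h=-(g_1+cg_2)$ and $d_2^{(K)}=-\hat cg_2$ at $h=0$. $\blacksquare$

For a $2\times2$ matrix $A$ with positive diagonal, put $\sigma(A)=-A_{12}A_{21}/(A_{11}A_{22})$. This number is unchanged by positive row scalings. The matrix $C(0)$ has positive diagonal, and (10) gives

$$\sigma(C(0))=\frac{c-a/(1+a)}{1+a-c}>1. \tag{12}$$

**Lemma IV.8.** *Let $A$ have positive diagonal and $\sigma(A)>1$. The matrices $E_i=\Phi_iA/A_{ii}$ are idempotent. There is $\eta\in(0,1)$ such that, for all real $q_1,q_2\le\eta$, the matrix*

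$$\Pi=\big(I-(1-q_2)E_2\big)\big(I-(1-q_1)E_1\big)$$

*satisfies $\det(I+\Pi)<0$. Any real $2\times2$ matrix satisfying this inequality has a real eigenvalue below $-1$.*

*Proof.* Idempotence follows from $\Phi_iA\Phi_i=A_{ii}\Phi_i$. We have $\det\Pi=q_1q_2$ and $\operatorname{tr}\Pi=q_1+q_2-\sigma(A)(1-q_1)(1-q_2)$. Hence

$$\det(I+\Pi)=(1+q_1)(1+q_2)-\sigma(A)(1-q_1)(1-q_2).$$

Choose $\eta$ with $\big(\frac{1+\eta}{1-\eta}\big)^2<\sigma(A)$. For $q\le\eta$ we have $|1+q|\le\frac{1+\eta}{1-\eta}(1-q)$, so the determinant is negative. For the last claim, the characteristic polynomial is negative at $-1$ and tends to $+\infty$ at $-\infty$. $\blacksquare$

**Theorem IV.9.** *Suppose that (1) fails. There are $m,M$, depending only on $K$ and $\theta$, with the following property. For every $\varepsilon>0$ and $L>0$, there are two-agent costs satisfying Assumptions 1–3 with these constants, an initial point, and a periodic delay-free schedule activating both agents, for which $\|x(t)-x^*\|$ grows geometrically from period to period.*

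*Proof.* By (12), we can fix $h>0$ so small that $A=\operatorname{diag}(h,1)C(h)$ has positive diagonal, $\sigma(A)>1$, and $\bar a:=1/h-1-\theta\ge1/a$. Put $m=a/2$ and $M=2\bar a$.

Given $\varepsilon$, choose an odd $k$ so large that $q_i=(1-\varepsilon A_{ii})^k\le\eta$ for $i=1,2$. One period consists of $k$ activations of agent 1 followed by $k$ activations of agent 2.

Consider the linear iteration in which an activation of agent $i$ multiplies $x$ by $I-\varepsilon\Phi_iA$. Its matrix over one period is the matrix $\Pi$ of Lemma IV.8. Start it at an eigenvector with eigenvalue $\chi<-1$. Then $x(t+2k)=\chi x(t)$ for all $t$.

The set $S_i=\{x_i(t):t\ge0\}$ is a finite union of geometric sequences with ratio $\chi$. For fixed $u,u'$ and $j\ge l$,

$$|\chi^ju-\chi^lu'|\ge|\chi^{j-l}u-u'|,$$

and the nonzero values on the right have a positive infimum. Thus distinct points of $S_i\cup\{0\}$ are uniformly separated. Scaling $x(0)$ makes the separation as large as we wish.

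Apply Lemma IV.6 to $S_1$ with $b=a$ and $a_s=\bar a$, and to $S_2$ with $b=1/a$ and $a_s=a$. For a large enough separation, the resulting costs satisfy Assumptions 1 and 2. They satisfy (11) at every $x(t)$, so Algorithm 1 coincides with the linear iteration. $\blacksquare$

The costs in this theorem depend on the stepsize, and the schedule is chosen adversarially. The next theorem uses fixed costs and independent Poisson clocks.

**Theorem IV.10.** *Suppose that (1) fails. There are a two-agent problem satisfying Assumptions 1–3 and probabilities $p_1,p_2>0$ such that, under Poisson activation, for every $\varepsilon>0$,*

$$\sup_{x(0)\ne x^*}\ \sup_{t\ge0}\ \frac{\mathbb E\|x(t)-x^*\|^2}{\|x(0)-x^*\|^2}=\infty. \tag{13}$$

*Proof.* We modify the linear functions $\phi_1(u)=au$ and $\phi_2(u)=u/a$, leaving them unchanged on $[-1,1]$.

*Step 1: Large stepsizes.* For these linear functions, $d^{(K)}=-\bar Ax$ with $\bar A=I-(D^{-1}B)^{K+1}$. The diagonal of $\bar A$ is positive, since $D^{-1}B$ is nonnegative with row sums below one. Put $\bar\varepsilon=3/\min_i\bar A_{ii}$.

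If $\varepsilon>\bar\varepsilon$, each step matrix $I-\varepsilon\Phi_i\bar A$ has determinant of modulus above 2. The squared column norms of any product of $t$ such matrices then sum to at least $2^{t+1}$. So the ratio in (13) is at least $2^t$ for some coordinate vector $x(0)$. We can scale this vector so that all possible iterates up to time $t$ stay in $(-1,1)^2$. It remains to treat $\varepsilon\le\bar\varepsilon$.

*Step 2: An unstable linear iteration.* Let $p_1=N/(N+1)$ and $p_2=1/(N+1)$. We will choose $N$ large, independently of $\varepsilon\in(0,\bar\varepsilon]$. Put $X_i=\Phi_iC(0)$. By (12) and Lemma IV.8 with $q_i=e^{-TC_{ii}(0)}$, we can fix $T>0$ such that

$$\det\big(I+e^{-TX_2}e^{-TX_1}\big)<0. \tag{14}$$

Let $(h_k)_{k\ge0}$ be periodic. One period consists of $\lceil T\sqrt N/\varepsilon\rceil$ terms equal to $N^{-1/2}$, followed by $\lceil TN/\varepsilon\rceil$ terms equal to $N^{-2}$. When agent 1 has already updated $k$ times, let an activation of agent $i$ multiply $x$ by $U_i(h_k)$, where

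$$U_1(h)=I-\varepsilon h\,\Phi_1C(h),\qquad U_2(h)=I-\varepsilon\,\Phi_2C(h).$$

Let $\tau_k$ be the time just after the $k$-th update of agent 1, with $\tau_0=0$, and put $y_k=x(\tau_k)$. Independently of the past, the next update of agent 1 is preceded by $j$ updates of agent 2 with probability $p_1p_2^j$. For large $N$ we have $p_2\|U_2(h_k)\|<1$. Hence $y_k$ is integrable, and summing the geometric series gives

$$\mathbb Ey_{k+1}=\big(I-\varepsilon h_k\Phi_1C(h_k)\big)\Big(I+\frac\varepsilon N\Phi_2C(h_k)\Big)^{-1}\mathbb Ey_k .$$

In the two parts of the period, the matrix on the right equals, respectively,

$$I-\frac{\varepsilon}{\sqrt N}\big(X_1+O(N^{-1/2})\big)\qquad\text{and}\qquad I-\frac\varepsilon N\big(X_2+O(N^{-1})\big).$$

The product over one period therefore tends to $e^{-TX_2}e^{-TX_1}$ as $N\to\infty$, uniformly in $\varepsilon\in(0,\bar\varepsilon]$. By (14), we can fix $N$ so that this product has an eigenvalue below $-1$ for all such $\varepsilon$. We also require $\sqrt N/2-1-\theta\ge a$ and $N^2\ge1/a$.

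Start at a corresponding eigenvector, so that $\|\mathbb Ey_k\|$ grows geometrically along multiples of the period. If $\mathbb E\|x(t)\|^2\le R^2$ held for all $t$, two applications of the Cauchy–Schwarz inequality would give

$$\|\mathbb Ey_k\|\le R\sum_{t\ge1}\Pr(\tau_k=t)^{1/2}\le R\Big(\sum_{t\ge1}t^{-2}\Big)^{1/2}\big(\mathbb E\tau_k^2\big)^{1/2}=O(k).$$

This is a contradiction. So for every $\Gamma$ there is a time $t$ with

$$\mathbb E\|x(t)\|^2>\Gamma\|x(0)\|^2. \tag{15}$$

*Step 3: Realization up to a finite time.* Fix $\varepsilon$, $\Gamma$ and this $t$. Replace each $h_k$ by $\xi h_k$, where $\xi$ is a parameter. For an activation sequence $\pi$ of length at most $t$, let $x(\pi)$ be the resulting state and $k(\pi)$ the number of activations of agent 1. Then $x(\pi)$ is a polynomial in $(\xi,x(0))$.

The vector $x^\circ=(1+1/a,\,1)^\top$ satisfies $C(0)x^\circ=(b_0,0)^\top$, where $b_0=(1+a)(1+1/a)-1>0$. For $x(0)=x^\circ$ and $\xi\to0$, it follows that

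$$x(\pi)=x^\circ+O(\xi),\qquad x_1(\pi)=x_1^\circ-\varepsilon\xi b_0\sum_{k<k(\pi)}h_k+O(\xi^2).$$

Thus every $x_i(\pi)$ is a nonzero polynomial. So is $x_1(\pi)-x_1(\pi')$ whenever $k(\pi)\ne k(\pi')$.

There are finitely many of these polynomials, and (15) is a strict inequality. We can therefore choose $\xi\in(1,2)$ near 1, and $x(0)$ near the eigenvector of Step 2, so that (15) still holds and none of them vanishes.

At the point $x_1(\pi)$, prescribe the derivative $1/(\xi h_{k(\pi)})-1-\theta\in[a,N^2]$. These prescriptions are consistent, because different counts $k(\pi)$ give different points. At each $x_2(\pi)$, prescribe the derivative $a$. Lemma IV.6, with $b=a$ for agent 1 and $b=1/a$ for agent 2, gives smooth functions with $a/2\le\phi_i'\le2N^2$. By Lemma IV.7, Algorithm 1 follows the linear iteration along every sequence $\pi$, so it satisfies (15).

Choose a set $J=\{u:r_1\le|u|\le r_2\}$, with $r_1>0$, whose interior contains the supports of both modifications and all the coordinates $x_i(\pi)$. Keep the costs and $x(0)$ fixed. By continuity, (15) and this containment persist for all stepsizes in an open interval around $\varepsilon$.

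*Step 4: One problem for all stepsizes.* For each positive integer $\Gamma$, countably many of these intervals cover $(0,\bar\varepsilon]$. List all the corresponding constructions in one sequence, with sets $J_1,J_2,\dots$.

Replacing $\phi_i(u)$ by $R\phi_i(u/R)$ and $x(0)$ by $Rx(0)$ multiplies all iterates by $R$. It preserves (15) and the range of $\phi_i'$, and it divides $\sup|\phi_i''|$ by $R$. Choose scales $R_j$ successively so that the sets $R_jJ_j$ are disjoint, avoid $[-1,1]$ and move off to infinity, and so that $|\phi_i''|\le1$ in each rescaled construction.

Use the $j$-th rescaled functions on $R_jJ_j$, and the linear functions elsewhere. The resulting costs are smooth and satisfy Assumptions 1–3. For every $\varepsilon\le\bar\varepsilon$ and every $\Gamma$, some initial point and time satisfy (15). Together with Step 1, this proves (13). $\blacksquare$

**Theorem IV.11.** *For an integer $K\ge0$ and a real $\theta\ge0$, the following are equivalent.*

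1. *Condition (1) holds.*
2. *For all $W,\alpha,m,M,L$, some $\varepsilon>0$ makes Algorithm 1 converge to $x^*$ for all costs with these constants, all initial points and all totally asynchronous schedules.*
3. *For every problem and every Poisson activation, there are a common stepsize $\varepsilon>0$ and constants $C_1<\infty$ and $0<q<1$ such that $\mathbb E[F(x(t))-F(x^*)]\le C_1q^t\,[F(x(0))-F(x^*)]$ for all $x(0)$ and $t$.*

*Proof.* Theorem IV.3 and Corollary IV.4 show that the first statement implies the other two. Theorems IV.9 and IV.10 give the converses. $\blacksquare$

One can make any $K$ safe by increasing $\theta$, but this cancels the gain per unit step on slow modes. If all $\phi_i(u)=au$, a synchronous unit step multiplies the error mode $\mathbf 1$ by

$$\Big(\frac{1+\theta}{1+\theta+a}\Big)^{K+1}=1-\frac{K+1}{1+\theta}\,a+O(a^2).$$

By Bernoulli's inequality, (1) forces $\theta\ge K$, strictly when $K\ge2$. Among totally asynchronous methods, the coefficient $(K+1)/(1+\theta)$ is therefore at most one. It equals one only for the Jacobi case $K=\theta=0$ and for the method of [7], $K=\theta=1$.

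## V. An Explicit Example

In place of simulations, we analyze one problem on which the standard splitting fails for every $K\ge2$ and every small stepsize, from a fixed initial point.

**Theorem V.1.** *Let $\theta=1$. There are a problem on a star, satisfying Assumptions 1–3, and an initial point with the following property. For every $K\ge2$ and all sufficiently small $\varepsilon>0$, some delay-free schedule activates every agent infinitely often and keeps $x(t)$ bounded away from $x^*$.*

*Proof.* The star has center $0$ and leaves $1,\dots,N$. Each edge has weight $1/(N+1)$, and $\alpha=1$. Choose smooth odd functions $\phi_i$ with $1/N\le\phi_i'\le N$ as follows.

- For a leaf, $\phi_i'=N$ on the grid $\{k/N:k\in\mathbb Z,\ |k|\le N\}$, and $\phi_i'=1/N$ outside small neighborhoods of the grid points. These are so narrow that $|\phi_i(u)-u/N|\le1/N$.
- For the center, $\phi_0'=1/N$ at $\pm7/(8N)$, and $\phi_0'=N$ outside small neighborhoods of these two points. These are so narrow that $|\phi_0(u)-Nu|\le1/N$.

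Assumptions 1–3 hold, and $x^*=0$. Write $y=Nx_0$, and let $\bar x$ be the mean of the leaf variables.

We define a closed polygon with edges parallel to the coordinate axes. Start with $y=7/8$ and all leaves at $1$. Lower the leaves one at a time by $1/N$, in repeated sweeps, until all are at $-1$. Then lower $y$ to $-7/8$. Return by the same moves with signs reversed. The polygon avoids $x^*$.

We claim that, for large $N$ and all $K\ge2$, the moving agent's component of $d^{(K)}$ points strictly forward on each closed edge. By oddness it suffices to check the first half. All $O(\cdot)$ constants below are absolute.

On the polygon, $g_0=y-\bar x+O(1/N)$, and $g_j=x_j+O(1/N)$ for each leaf. Put $Y_j=\max_{k\le K}|d_j^{(k)}|$. From (5),

$$(1+a_j)Y_j\le|g_j|+\sum_lP_{jl}Y_l .$$

All leaves except at most one have $a_j=N$. Hence the mean $\bar Y$ over the leaves is at most $2(Y_0+O(1))/N$, while $Y_0\le\bar Y+O(1)$. It follows that $\bar Y=O(1/N)$. Unrolling the recursion of the center gives

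$$d_0^{(k)}=-c_k(a_0)\big(y-\bar x+O(1/N)\big). \tag{16}$$

When the center moves, $y-\bar x\ge1/8$, so $d_0^{(K)}<0$ for large $N$.

When leaf $i$ moves, we have $y=7/8$, $a_0=1/N$ and $\bar x=x_i+O(1/N)$. Since $|c_k'|\le1$ for $\theta=1$, we also have $c_k(a_0)=1-2^{-k-1}+O(1/N)$. Put $r=1/(2+a_i)\le1/2$. Unrolling the recursion of the leaf and using (16) gives

$$d_i^{(K)}=-c_K(a_i)\Big(\kappa x_i+\frac78(1-\kappa)+O(1/N)\Big),\qquad\kappa=\frac{\sum_{l=0}^Kr^l\,2^{l-K}}{\sum_{l=0}^Kr^l}.$$

The number $\kappa$ averages an increasing sequence with weights $r^l$, so it increases with $r$. Evaluating at $r=1/2$ gives

$$\kappa\le\frac{K+1}{2^{K+1}-1}\le\frac37\qquad(K\ge2).$$

Since $x_i\ge-1$, we obtain $\kappa x_i+\frac78(1-\kappa)\ge-\frac37+\frac12=\frac1{14}$. Thus $d_i^{(K)}<0$ for large $N$, which proves the claim.

Fix such an $N$, and fix $K\geq2$. By compactness, each edge has a neighborhood on which its agent's forward component is bounded above and below by positive constants. Start at the first vertex. Activate the agent of the current edge until its coordinate first reaches or passes the end of that edge, and then go on to the next edge.

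Each overshoot is at most a constant times $\varepsilon$. Overshoots do not accumulate, because each is measured from a fixed vertex coordinate. For small $\varepsilon$, the iterates therefore remain in these neighborhoods, and every edge takes a finite, positive number of steps. The iterates circle the polygon forever. $\blacksquare$

The initial point in Theorems IV.9 and V.1 can be taken to be $0$, as in [7]. Translating $x$ only shifts the costs $f_i$ and adds linear terms to them.

## VI. Conclusion

The network Newton method tolerates arbitrary timing exactly when $(\theta/(1+\theta))^K\ge1/2$. The same inequality decides whether a common stepsize can give global linear convergence in expectation for all Poisson rates. The algorithm of Mansoori and Wei satisfies it with equality.

Two questions remain open. Our convergence proof uses scalar local variables, as in the formulation of [7], and we make no such claim for vector variables with noncommuting Hessians. Also, Theorem IV.10 excludes uniform mean-square bounds under Poisson clocks, but does not decide almost sure convergence from a fixed initial point.
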